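# Selection without Comparison in Multi-Task Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task gradient descent (MTGD) trains one model per trade-off weight and averages parameters between neighboring weights. The averaging is blind, since it favors a good neighbor no more than a poor one. This paper shows that it nevertheless performs selection. Consider any number of smooth, confining, nonconvex losses and any initialization. If the transfer is weakened gradually on a fine grid of weights, then outside a vanishing fraction of the models, each model is nearly second-order stationary and nearly the best of these models for its own weight. One additional blind copying step makes the rate polynomial in the grid size. The bounds do not depend on the number of parameters. Consequently, global optimality spreads from a single easy weight to every connected region on which the optimal value is isolated. The schedule matters: under constant transfer, a two-task example has stable states that leave a fixed fraction of the models Pareto dominated.

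## I. Introduction

Pareto multi-task learning seeks a family of models representing different trade-offs among tasks. Bai, Gupta and Ong [1] decompose the problem into scalar subproblems $f_i$ and solve these jointly by MTGD:
$$
\theta_i^{t+1}=\sum_j M^t_{ij}\theta_j^t-\alpha\nabla f_i(\theta_i^t).\tag{1}
$$
Their analysis concerns speed on strongly convex subproblems. On neural networks they also report better final solutions than independent training gives, and they suggest that transfer counteracts inferior local optima.

It is not evident why it should. Independent training can leave one model in a poor basin, where it is beaten on its own objective by a model trained for another weight. Evolutionary methods repair this by comparing losses and replacing the loser [2]. Iteration (1) never evaluates a loss, and with symmetric coefficients the poor model pulls on the good one just as hard as the reverse. We therefore ask: *can transfer alone make each model the best in the population for its own weight?*

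For the weighted-sum decomposition the answer is yes, up to vanishing errors. The mechanism is that a population can slide along the grid of weights at almost no cost in disagreement between neighbors. Stationarity under sliding forces the attained loss to vary continuously with the weight, even where the models change basin. Stability under sliding forces it to be concave. The loss of each model, viewed as a function of the weight, is then a supporting plane of one concave function.

The contributions are as follows.

- We prove that every stable state of MTGD with small disagreement is nearly stationary and nearly mutually non-dominated (Theorem 1).
- We give two schedules that reach such a state from any initialization (Theorem 2), and deduce a global optimality guarantee (Corollary 1). The first schedule uses only symmetric transfer matrices of the kind analyzed in [1].
- We show that constant transfer followed by an abrupt cut-off has no such guarantee (Theorem 3).

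Section II reviews related work and Section III fixes the setting. Section IV contains the analysis, Section V the counterexample, and Section VI the conclusion.

## II. Background

### A. Guarantees in Nonconvex Pareto Learning

For nonconvex losses, gradient aggregation methods guarantee Pareto stationarity of an individual model [3], [4]. This does not prevent one output from dominating another. Population methods that go further use loss values, through replacement [2], Gibbs-weighted consensus [5], or a dominance potential with birth and death [6]. We know of no earlier comparison guarantee between nonconvex subproblems that interact only by averaging.

### B. Coupled Gradient Systems

It is standard that (1), with a symmetric matrix, is gradient descent on a Laplacian-penalized objective [7]. That coupling can remove poor fixed points is known in coding theory as threshold saturation. Yedla et al. [8] prove it by a shift argument for order-preserving vector recursions. Takeuchi, Tanaka and Kasai [9] study multidimensional coupling in a continuum approximation, using the conservation law of translations. Both couple identical systems and hold the boundary at the desired solution. Here the subproblems differ, the boundary is free, and no order is preserved.

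The closest precedent for our conclusion is due to Angenent, Mallet-Paret and Peletier [10]. For a scalar cubic bistable equation on an interval, they show that stable transitions sit where the two wells have equal depth, with a prescribed orientation. Theorem 1 gives such a rule on a finite grid, for arbitrary landscapes and in all dimensions.

### C. Borrowed Techniques

Testing stability on spatial derivatives goes back to Casten and Holland [11] and Matano [12]. Our annealing argument is a dynamic form of Struwe's monotonicity trick [13]. The equivalence between self-selection and a concave envelope is familiar from mechanism design [14].

## III. Preliminaries

### A. Subproblems and Transfer

Let $L^1,\dots,L^m:\mathbb R^d\to\mathbb R$ be the losses, with $m\ge2$.

**Assumption 1.** There are $B\ge1$ and a closed ball $\mathcal B$ about the origin, of radius at most $B$, with the following properties. Each $L^a$ is $C^3$. On $\mathcal B$, its absolute value and the operator norms of its first three derivatives are at most $B$. On $\partial\mathcal B$, we have $\theta\cdot\nabla L^a(\theta)\ge 1/B$.

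Smooth Lipschitz losses with weight decay are an example. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $m$ and $B$.

Put $p=m-1$ and $\Omega=\{x\in\mathbb R^p:x\ge0,\ \sum_a x_a\le1\}$. The weight $(x,1-\sum_ax_a)$ gives the subproblem
$$
f_x=L^m+\sum_{a=1}^p x_ag^a,\qquad g^a=L^a-L^m .
$$
Let $h=1/n$, $\Lambda=\Omega\cap h\mathbb Z^p$ and $N=|\Lambda|$, so that $1/C\le Nh^p\le C$. Two grid points form an edge if they differ by $\pm he_a$. A *state* is a family $\boldsymbol\theta=(\theta_x)_{x\in\Lambda}\in\mathcal B^N$.

For a transfer strength $K>0$, take $\alpha=1/(8B^4+4pK)$. Set $M_{xy}=\alpha K$ on edges and zero on other off-diagonal entries, and let the rows sum to one. This matrix is symmetric and nonnegative, with $M_{xx}\ge1/2$. Iteration (1) is then gradient descent on
$$
\mathcal E_K=\sum_x f_x(\theta_x)+N\kappa,\qquad 
\kappa=\frac K{2N}\sum_{\text{edges }xy}\|\theta_x-\theta_y\|^2 .
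$$
We call $\kappa$ the *disagreement*.

**Definition 1 (Stable State).** A state is stable if $\|\nabla_{\theta_x}\mathcal E_K\|\le h^2$ for all $x$ and $\nabla^2\mathcal E_K\succeq-h^2I$.

**Definition 2 (Defect).** The defect of a state is the least average of numbers $\beta_x\ge0$ such that, for all $x,y\in\Lambda$,
$$
f_x(\theta_x)\le f_x(\theta_y)+\beta_x+\beta_y,\tag{2}
$$
$$
\|\nabla f_x(\theta_x)\|\le\beta_x,\qquad \nabla^2f_x(\theta_x)\succeq-\beta_xI.\tag{3}
$$

If the defect is at most $\delta^2$, all but $\delta N$ models have $\beta_x\le\delta$. None of these beats another on every task by more than $2\delta$. Identical models satisfy (2) with $\beta_x=0$, and independent local minimizers satisfy (3). The difficulty is to obtain both.

### B. Reaching a Stable State

**Lemma 1.**

1. Iteration (1) maps $\mathcal B^N$ into its interior and lowers $\mathcal E_K$ by at least $\frac\alpha2\|\nabla\mathcal E_K\|^2$.
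2. For real analytic losses, it reaches a stable state from almost every starting state.
3. Every stable state has $\kappa\le C$.

*Proof.* The function $\theta\cdot\nabla f_x(\theta)$ is $2B^2$-Lipschitz on $\mathcal B$. It is therefore at least $1/(2B)$ in the boundary shell of width $1/(4B^3)$. For $0<s\le1/(4B^4)$, the map $\theta\mapsto\theta-s\nabla f_x(\theta)$ strictly reduces the norm in this shell, and elsewhere it moves by at most the shell's width. The update (1) is a convex combination of such a step, with $s=\alpha/M_{xx}$, and points of $\mathcal B$. Together with $\|\nabla^2\mathcal E_K\|\le B+4pK<1/\alpha$, this gives part 1.

For part 2 we use two facts about gradient descent with step below the inverse Hessian bound. A bounded trajectory on an analytic function converges [15, Thm. 3.2]. On a forward-invariant open convex set, the starting points that converge to a critical point with a negative Hessian eigenvalue form a null set [16, Thm. 3]. Thus almost every trajectory converges to a critical point with positive semidefinite Hessian, and is eventually stable.

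Part 3 follows from $2N\kappa=\sum_x\theta_x\cdot(\nabla_{\theta_x}\mathcal E_K-\nabla f_x(\theta_x))$. ∎

## IV. Selection by Transfer and Its Theoretical Analysis

### A. Stable States with Small Disagreement

**Theorem 1.** *Under Assumption 1, if $K\ge n^{4/3}$, every stable state has defect at most*
$$
C\big(\kappa+\sqrt K/n\big)^{1/(m+2)}.
$$

*Proof.* Put
$$
\epsilon=h\sqrt K,\qquad \sigma=\kappa+\epsilon,\qquad r=\sigma^{1/(p+3)}.
$$
The defect never exceeds $B$, so we may assume that $r$ is below a small constant. Then $h\le\epsilon^3$ and $\epsilon\le\sigma\le r^4$. Let $\Omega_j$ consist of the points of $\Omega$ at distance at least $jr$ from $\partial\Omega$. It is convex, and $|\Omega\setminus\Omega_j|\le Cjr$.

Extend the state to $\Omega$ by $\theta(x)=\theta_{[x]}$, where $[x]$ rounds each coordinate down to the grid. Define the step functions
$$
F=f_{[x]}(\theta),\quad G^a=g^a(\theta),\quad P=\nabla f_{[x]}(\theta),\quad H=\nabla^2f_{[x]}(\theta).
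$$
Write $D_a$ and $\bar D_a$ for the forward and centered difference quotients with step $h$, and $\Delta$ for the corresponding discrete Laplacian. Away from $\partial\Omega$, stability gives
$$
\epsilon^2\Delta\theta=P+O(h^2).\tag{4}
$$
Moreover, the symmetric form
$$
Q(\xi,\xi')=\int\xi'\cdot\mathcal A\xi,\qquad \mathcal A=-\epsilon^2\Delta+H+h^2I,
$$
is positive semidefinite on $L^2$ functions supported in $\Omega_1$. To see this, apply Definition 1 on each translate of the grid and integrate over the translates. We write $Q(\xi)=Q(\xi,\xi)$.

*Step 1: a pointwise bound.* We show that $\|D_a\theta\|\le C/\epsilon$ on $\Omega_{1/2}$, by the classical reflection argument [17, §3.4].

Place the origin at the midpoint of the edge in question, and take $a=1$. Let $u$ be the component of $\theta$ along any unit vector. On the grid, put
$$
v(y)=u(y_1,y')-u(-y_1,y'),
$$
$$
Z(y)=B\epsilon^{-2}\big[2|y|^2+(2p+3)(y_1+h/2)(3\epsilon-y_1)\big].
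$$
On $S=\{y_1>0,\ |y|_\infty<\epsilon\}$, equation (4) gives $\Delta v\ge-4B/\epsilon^2>\Delta Z$.

Suppose that the maximum of $v-Z$ over $S$ is positive, and is attained at $y^*$. At a neighbor of $y^*$ outside $S$ with $y_1>0$, we have $v\le2B\le Z$. At a neighbor with $y_1=-h/2$, we have $v=-v(y^*)<0\le Z$. Hence $\Delta(v-Z)(y^*)\le0$, a contradiction. Thus $v(h/2,0)\le Z(h/2,0)\le Ch/\epsilon$, as claimed.

On $\Omega_1$ define $w_a=\bar D_a\theta$ and
$$
q(x)=\epsilon+\epsilon^2\sum_a\ \sum_{z\in h\mathbb Z^p,\,|z|\le2h}\|D_a\theta(x+z)\|^2 .
$$
The claim and the definition of $\kappa$ give
$$
\|w_a\|\le C/\epsilon,\qquad q\le C,\qquad \int_{\Omega_1}q\le C\sigma.\tag{5}
$$

*Step 2: sliding the population.* Taylor expansion, with remainders of order $hq/\epsilon^2\le\epsilon q$, yields
$$
\begin{aligned}
\bar D_aF&=G^a+P\cdot w_a+O(\epsilon q),\\
\bar D_aP&=\nabla g^a(\theta)+Hw_a+O(\epsilon q),\\
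\bar D_bG^a&=\nabla g^a(\theta)\cdot w_b+O(\epsilon q).
\end{aligned}\tag{6}
$$
Let $\psi$ be a Lipschitz scalar function supported in $\Omega_2$. For any $u$, the product $u\cdot\bar D_au$ is the backward difference quotient of $\frac12u\cdot u(\cdot+he_a)$. Summing by parts and using this with $u=D_b\theta$ gives
$$
\int\psi\,\Delta\theta\cdot w_a=\sum_b\int\Big[\tfrac12(D_a\psi)\,D_b\theta\cdot D_b\theta(\cdot+he_a)-(D_b\psi)\,D_b\theta\cdot w_a(\cdot+he_b)\Big].
$$
With (4) and the first line of (6), we obtain the first-order estimate
$$
\Big|\int\psi\,(\bar D_aF-G^a)\Big|\le C\int q\,(|D\psi|+|\psi|).\tag{7}
$$

Next apply $\bar D_a$ to (4). The second line of (6) gives $\mathcal Aw_a=-\nabla g^a(\theta)+O(\epsilon q)$. By (5) and the third line,
$$
w_b\cdot\mathcal Aw_a=-\bar D_bG^a+O(q).\tag{8}
$$
Expanding the differences verifies, for any $w$, the standard localization identity
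$$
Q(\psi w)=\int\psi^2\,w\cdot\mathcal Aw+\epsilon^2\sum_b\int(D_b\psi)^2\,w\cdot w(\cdot+he_b).
$$
For a unit vector $z\in\mathbb R^p$, take $w=\sum_az_aw_a$. This gives the second-order estimate
$$
0\le Q(\psi w)=-\int\psi^2\sum_{a,b}z_az_b\bar D_bG^a+O\Big(\int q\,(|D\psi|^2+\psi^2)\Big).\tag{9}
$$

*Step 3: the losses do not oscillate.* Estimates (7) and (9) concern averages, whereas (2) concerns individual models. Fix a smooth radial $\omega$ supported in the unit ball with $\int\omega^2=1$. Put $\omega_s=s^{-p/2}\omega(\cdot/s)$ and $\eta=\omega_r^2$. We prove that
$$
\int_{\Omega_6}|U-\eta*U|\le Cr\qquad\text{for }U\in\{F,G^1,\dots,G^p\}.\tag{10}
$$

Choose a $1/r$-Lipschitz cutoff $0\le\phi\le1$, supported in $\Omega_2$ and equal to one on $\Omega_3$. Then
$$
\Big|\int\phi^2\bar D_aG^a\Big|\le C\int|\nabla\phi|\le C,\qquad \int q|D\phi|^2\le C\sigma/r^2\le C.
$$
Hence (9) gives $Q(\phi w_a)\le C$.

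Let $\psi\neq0$ be Lipschitz and supported in $\Omega_4$. Put $t=2\|\psi\|_\infty$ and $\chi=\phi\sqrt{t^2-\psi^2}$. Then $\psi^2+\chi^2=t^2\phi^2$ and $|D\chi|\le t|D\phi|+|D\psi|$. Adding (9) for $\psi$ and $\chi$ yields
$$
Q(\psi w_b)\le Q(\psi w_b)+Q(\chi w_b)\le Ct^2+C\int q|D\psi|^2.
$$
By (5), the last integral is at most $C\sigma^{1/2}\|\nabla\psi\|_4^2\le Cr^2\|\nabla\psi\|_4^2$.

Since $\phi=1$ within distance $r$ of the support of $\psi$, (8) gives
$$
Q(\phi w_a,\psi w_b)=-\int\psi\,\bar D_bG^a+O(t).
$$
The Cauchy–Schwarz inequality for $Q$ now shows, for $U=G^a$, that
$$
\Big|\int\psi\,\bar D_bU\Big|\le C\big(\|\psi\|_\infty+r\|\nabla\psi\|_4\big).\tag{11}
$$
For $U=F$, the same bound follows from (7) and $\int q|D\psi|\le C(\int q|D\psi|^2)^{1/2}$.

Let $\tilde U(x)$ be the average of $U$ over $x+[-h,h]^p$. Step 1 gives $|\tilde U-U|\le Ch/\epsilon\le Cr$ on $\Omega_1$. Also, $\partial_b\tilde U$ is an average of translates of $\bar D_bU$ by $O(h)$. Thus (11) holds with $\partial_b\tilde U$ in place of $\bar D_bU$ when $\psi$ is supported in $\Omega_5$.

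Let $\zeta$ be smooth and supported in $\Omega_6$, with $|\zeta|\le1$. Let $\Gamma$ be the fundamental solution of the continuous Laplacian on $\mathbb R^p$, and put $\Phi=(\Gamma-\Gamma*\eta)*\zeta$. By Newton's theorem, $\Gamma-\Gamma*\eta$ vanishes outside the ball of radius $r$. Inside, its gradient is bounded by $|\nabla\Gamma|$, whose integral over that ball is $r$. Hence $\Phi$ is supported in $\Omega_5$, and
$$
\|\nabla\Phi\|_\infty\le r,\qquad \operatorname{div}\nabla\Phi=\zeta-\eta*\zeta .
$$
The Calderón–Zygmund inequality for compactly supported functions [17, Cor. 9.10] gives $\|\nabla^2\Phi\|_4\le C\|\operatorname{div}\nabla\Phi\|_4\le C$. Taking $\psi=\partial_b\Phi$ and summing over $b$, we find
$$
\Big|\int\zeta\,(\tilde U-\eta*\tilde U)\Big|=\Big|\int\nabla\Phi\cdot\nabla\tilde U\Big|\le Cr.
$$
The supremum over $\zeta$ proves (10).

*Step 4: concavity.* Put $\hat F=\eta*F$ and $\hat G=\eta*G$. For $x\in\Omega_6$, use $\psi=\eta(x-\cdot)$ in (7) and $\psi=\omega_r(x-\cdot)$ in (9). The errors are at most $C\sigma r^{-p-2}=Cr$. Replacing difference quotients of $\hat F,\hat G$ by derivatives costs at most $Ch/r^2\le Cr$. Therefore, on $\Omega_6$,
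$$
|\nabla\hat F-\hat G|\le Cr,\qquad z^{\top}(\nabla\hat G)z\le Cr|z|^2\quad\text{for all }z .
$$
Integration along a segment gives
$$
\hat F(x)-\hat F(y)-\hat G(y)\cdot(x-y)\le Cr\qquad(x,y\in\Omega_6).
$$
For grid points we have exactly
$$
f_x(\theta_x)-f_x(\theta_y)=F(x)-F(y)-G(y)\cdot(x-y).
$$

Call $x\in\Lambda$ inner if its cell $x+[0,h)^p$ lies in $\Omega_6$. For inner points set
$$
\beta_x=Cr+|F(x)-\hat F(x)|+2|G(x)-\hat G(x)|.
$$
For the other points, of which there are at most $CrN$, set $\beta_x=2B$. Then (2) holds. Since $\hat F,\hat G$ vary by at most $Ch/r\le Cr$ on a cell, (10) bounds the average of the $\beta_x$ by $Cr$.

*Step 5: stationarity.* Multiply $\nabla_{\theta_x}\mathcal E_K=P(x)+K\sum_{y\sim x}(\theta_x-\theta_y)$ by $P(x)$ and sum over $\Lambda$. On an edge, $\|P(x)-P(y)\|\le C(\|\theta_x-\theta_y\|+h)$. Hence
$$
\frac1N\sum_x\|P(x)\|^2\le C(h^2+\kappa+\epsilon^2)\le Cr^2.
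$$

Let $\lambda_-(x)=\max\{0,-\lambda_{\min}(H(x))\}$ and $\ell=\epsilon/\sqrt r\le r$. For $x\in\Omega_6$, evaluate $Q\ge0$ on $\omega_\ell(\cdot-x)$ times a unit eigenvector for $\lambda_{\min}(H(x))$. This gives
$$
\lambda_-(x)\le Cr+\int\omega_\ell(z)^2\,\|H(x+z)-H(x)\|\,dz.
$$
For $|z|\le\ell$, the bound $\|D_aH\|\le C(1+\|D_a\theta\|)$ and (5) give
$$
\int_{\Omega_6}\|H(x+z)-H(x)\|\,dx\le\ell\sum_a\int_{\Omega_1}\|D_aH\|\le C\ell\Big(1+\frac{\sqrt\sigma}\epsilon\Big)\le Cr.
$$
Thus $\int_{\Omega_6}\lambda_-\le Cr$. Adding $\|P(x)\|+\lambda_-(x)$ to $\beta_x$ at inner points gives (3) and keeps the average below $Cr$. ∎

### B. Schedules That Remove Disagreement

A *round at strength $K$* first replaces each $\theta_x$ by $(1-h^3)\theta_x+h^3\xi_x$, where the $\xi_x$ are independent and uniform in $\mathcal B$. It then runs (1) until the state is stable. For analytic losses, a round ends almost surely by Lemma 1. For general $C^3$ losses, we add the curvature steps of Section IV-D, which force it to end.

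We also use an optional *blind copy*. Put $n_1=\lceil n^{2/3}\rceil$ and $n_2=\lceil n^{5/6}\rceil$, and tile $h\mathbb Z^p$ by cubes with $n_2$ points per side. Each cube draws a representative uniformly from its points in $\Lambda$; a cube with no such points uses the origin. With $\pi(y)$ denoting the representative of the cube containing $y$, set
$$
\theta'_x=n_1^{-p}\sum_{z\in h\{0,\dots,n_1-1\}^p}\theta_{\pi(x+z)}.\tag{12}
$$
This is one transfer by a nonnegative matrix with unit row sums, drawn independently of the losses and the models.

> **Algorithm 1: Scheduled MTGD**
>
> 1. Start from any state and choose a schedule.
>    - *Annealing:* $K_j=2^{-j}n^{5/3}$ and $J=\lfloor\frac13\log_2n\rfloor$.
>    - *Copying:* $K_j=n^{4/3}$ and $J=\lceil n^{1/6}\rceil$.
> 2. For $j=0,\dots,J$, run a round at strength $K_j$. Record the resulting state and its disagreement $\kappa_j$. Under the copying schedule, apply (12) between rounds.
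> 3. Return a recorded state with the smallest $\kappa_j$.

No step uses the value of a loss.

**Theorem 2.** *Let Assumption 1 hold and $n\ge8B$. From any initial state, the output of Algorithm 1 has*

- *defect at most $C(\log n)^{-1/(m+2)}$, almost surely, under annealing;*
- *expected defect at most $Cn^{-1/(6m+12)}$ under copying.*

*Proof.* Let $E_j$ be the value of $\mathcal E_{K_j}/N$ at the end of round $j$. Lemma 1 gives $-B\le E_j\le C$. The perturbation at the start of a round raises $\mathcal E_K/N$ by at most $CKh^3\le C/n$, and the rest of the round does not raise it.

Under annealing, halving $K$ halves the disagreement of the current state. Therefore
$$
E_{j+1}\le E_j-\kappa_j/2+C/n.
$$
Summing gives $\min_j\kappa_j\le C/\log n$. Also $K_j\ge n^{4/3}$ and $\sqrt{K_j}/n\le n^{-1/6}$, so Theorem 1 gives the first bound.

Under copying, call $x$ central if $x+h\{0,\dots,n_1\}^p$ lies in one cube. At most $CNn_1/n_2$ points of $\Lambda$ are not central. At a central point, $\theta'_x=\theta'_{x+he_a}=\theta_{\pi(x)}$. On every edge, the two values in (12) differ by at most $2B/n_1$. The new disagreement is thus at most
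$$
CK\,n_1^{-2}\cdot n_1/n_2\le Cn^{-1/6}.
$$
Since $|x-\pi(x)|\le Cn_2/n$ for $x\in\Lambda$,
$$
\sum_xf_x(\theta'_x)\le\sum_xf_{\pi(x)}(\theta_{\pi(x)})+CNn^{-1/6}.
$$
The sum on the right has conditional expectation $\sum_xf_x(\theta_x)$, because representatives are uniform. Hence
$$
\mathbb E E_{j+1}\le\mathbb E E_j-\mathbb E\kappa_j+Cn^{-1/6}.
$$
Summing gives $\mathbb E\min_j\kappa_j\le Cn^{-1/6}$. Theorem 1 and Jensen's inequality finish the proof. ∎

### C. Global Optimality from One Easy Weight

Call $\theta\in\mathcal B$ *$\tau$-stationary for $x$* if $\|\nabla f_x(\theta)\|\le\tau$ and $\nabla^2f_x(\theta)\succeq-\tau I$. Its *excess* is $f_x(\theta)-\min_{\mathcal B}f_x$. If the excess is below $\gamma$, no model in $\mathcal B$ improves on $\theta$ by $\gamma$ in every task.

**Corollary 1.** *Let $\mathcal U\subseteq\Omega$ be connected and $0<\tau\le\gamma\le1$. Suppose that*

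1. *for no $x\in\mathcal U$ does a $\tau$-stationary point have excess in $[\gamma,2\gamma]$;*
2. *for one $x_0\in\mathcal U$, every $\tau$-stationary point has excess below $\gamma$.*

*If a state has defect $\beta$ with $\beta+h\le\tau^m/C$, then $\theta_x$ has excess below $\gamma$ for all but at most $CN\beta/\tau$ points $x\in\Lambda\cap\mathcal U$. In particular, under either schedule, the number of exceptions divided by $N$ tends to zero in probability as $n\to\infty$.*

*Proof.* Put $\delta=\tau/C_1$ with $C_1=C_1(m,B)$ large, and call $y\in\Lambda$ good if $\beta_y\le\delta$. At most $N\beta/\delta$ points are not good. Every $x\in\Omega$ has at least a constant multiple of $N\delta^p$ grid points within distance $\delta$. By the hypothesis on $\beta+h$, one of them is good.

Define the continuous function
$$
v(x)=\min_{y\text{ good}}f_x(\theta_y)-\min_{\mathcal B}f_x .
$$
The function $f_x$ and its first two derivatives are $C$-Lipschitz in $x$. So if $y$ is good and $|x-y|\le\delta$, then (2) and (3) show that $\theta_y$ is $\tau$-stationary for $x$, with excess in $[v(x),v(x)+\gamma/4]$.

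It follows that $v\ne3\gamma/2$ on $\mathcal U$ and that $v(x_0)<\gamma$. By connectedness, $v<3\gamma/2$ on $\mathcal U$. For good $x\in\mathcal U$, the excess of $\theta_x$ is therefore below $2\gamma$, and hence below $\gamma$. ∎

The first condition excludes one band of values. It allows any number of worse local minima, with basins of any size. The easy weight $x_0$ may be a vertex of $\Omega$, that is, a single task, and the algorithm need not know where it is. Further gradient descent without transfer can only reduce the excess.

### D. Time Complexity

Suppose that all block gradients of $\mathcal E_K$ have norm at most $h^2$, but its Hessian has a unit eigenvector $\boldsymbol v$ with eigenvalue below $-h^2$. A *curvature step* moves the state by $\pm(h^2/B)\boldsymbol v$, with the sign that makes the first-order change nonpositive.

This step stays in $\mathcal B^N$. Indeed, the model of largest norm satisfies $\theta_x\cdot\nabla f_x(\theta_x)\le Bh^2<1/(2B)$, so no model lies in the shell of Lemma 1, and the step is shorter than the shell's width.

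By Taylor's theorem, a curvature step lowers $\mathcal E_K$ by at least $h^6/(3B^2)$. At any other unstable state, (1) lowers it by at least $\alpha h^4/2\ge h^6/C$. The range of $\mathcal E_K$ on $\mathcal B^N$ is at most $CNn^2$. A round with curvature steps therefore takes at most $CNn^8$ steps. For fixed $m$ and $B$, the copying schedule reaches expected defect $\beta$ in a number of steps polynomial in $1/\beta$ and independent of $d$.

## V. A Synthetic Example

We now show that the disagreement term in Theorem 1 cannot be removed. Under constant transfer, the chain of models can remain wound many times around a circular valley.

**Theorem 3.** *There are two smooth losses on $\mathbb R^2$ satisfying Assumption 1, and constants $c,\nu,\epsilon_0>0$, with the following property. For every $0<\epsilon<\epsilon_0$ and all sufficiently large $n$, the energy with $K=\epsilon^2n^2$ has an interior local minimizer of defect at least $c$. If transfer is switched off at this state, at least $cN$ models converge to the loss vector $(\nu,\nu)$, and at least $cN$ converge to $(0,0)$.*

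*Proof.* Use polar coordinates $(\rho,u)$, and let $A_\pm=\{|u\mp\pi/2|\le1/4\}$ modulo $2\pi$. Choose smooth $2\pi$-periodic functions $X$ and $Y$ such that

- $|X|\le1$, $X(0)=1$, $X(\pi)=-1$, and $X=0$ on $A_\pm$;
- $0\le Y\le1$, $Y=1$ on $A_+$, and $Y=0$ on $A_-$ and wherever $|X|\ge1/2$.

Put $\mu=1/20$, $\nu=\mu^2/800$ and $W(\rho)=100(\rho-1)^2$. For $\rho\ge1/2$ define
$$
L^1=W+\nu Y+X,\qquad L^2=W+\nu Y-X,
$$
and extend both smoothly to the plane. Assumption 1 holds on the ball of radius 2. With $t=1-2x$, set
$$
V=f_x+|t|=W+\nu Y+|t|-tX\ge0.
$$

*An auxiliary problem.* Let $I=\{|u-\pi/2|\le1/8\}$ modulo $2\pi$. Let $S$ be continuous, nondecreasing and locally constant off $I$, with $S(u+2\pi)=S(u)+1$. On pairs $(\rho,u)\in H^1(0,1)^2$ with $3/4\le\rho\le2$, consider
$$
\mathcal J=\int_0^1(k+V)\,dx-\mu\epsilon\big[S(u(1))-S(u(0))\big],\qquad k=\tfrac{\epsilon^2}2(\rho'^2+\rho^2u'^2).
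$$
The bracket is at most $1+\frac1{2\pi}\int|u'|$. For $\epsilon\le\mu$, Young's inequality gives $\mathcal J\ge\int(k/2+V)-2\mu^2$. After normalizing $u(0)\in[0,2\pi]$, the direct method yields a minimizer. Every minimizer has the following three properties.

*(i) It makes at least a constant times $1/\epsilon$ turns.* Let $j=\lfloor\mu\nu/(20\epsilon)\rfloor$. Take $\rho=1$, and let $u$ rise linearly from $0$ to $(2j+1)\pi$ on $[\frac12-\nu,\frac12+\nu]$, being constant elsewhere. This competitor shows that
$$
\limsup_{\epsilon\to0}\min\mathcal J\le\frac{\pi^2\nu\mu^2}{400}+10\nu^2-\frac{\nu\mu^2}{20}<-\frac{\nu\mu^2}{80}.
$$
For small $\epsilon$, every minimizer therefore has $S(u(1))-S(u(0))\ge\nu\mu/(80\epsilon)$ and $\int(k/2+V)\le2\mu^2$.

*(ii) It satisfies $4/5\le\rho\le1$ and $|u'|\le7/\epsilon$.* Truncation gives $\rho\le1$. Reparametrizing $[0,1]$ preserves the constraints and the endpoint values. This gives $(V-k)'=\partial_xV$ in distributions, where $\partial_x$ acts only on the explicit weight. Since $|\partial_xV|\le4$ and $|\int(V-k)|\le1$, we get $k\le V+5\le W+8$.

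Where $\rho<4/5$, it follows that
$$
\epsilon^2\rho u'^2+W'(\rho)\le 2(W+8)/\rho+W'(\rho)\le38-40<0.
$$
The admissible variation of $\rho$ in the direction $(4/5-\rho)_+$ would thus lower $\mathcal J$ unless $\rho\ge4/5$. Hence $k\le12$ and $|u'|\le7/\epsilon$.

*(iii) Neither endpoint angle lies in $I$.* Suppose that $u(0)\in I$. There is a first $x_1\le1/4$ with $X(u(x_1))=1/2$, since otherwise $\int V\ge1/16>2\mu^2$. Replace $u$ on $[0,x_1]$ by the constant $u(x_1)$.

The integrand does not increase anywhere. Where the original angle lies in $A_+$, it drops by at least
$$
\tfrac{\epsilon^2}2\rho^2u'^2+\tfrac14\ge\tfrac\epsilon2|u'|.
$$
The angle travels at least $1/8$ before leaving $A_+$, so the saving is at least $\epsilon/16$. It meets no multiple of $2\pi$ on $[0,x_1]$, so the boundary term changes by at most $\mu\epsilon=\epsilon/20$. This contradicts minimality. The right endpoint is treated in the same way, with $X=-1/2$.

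By (i) and (ii), the sets $\{x:u(x)\in I\}$ and $\{x:-u(x)\in I\}$ each have measure at least some $c_1>0$ independent of $\epsilon$.

*Return to the grid.* Fix $\epsilon$. Minimize
$$
\mathcal J_n=h\mathcal E_K+h\sum_x|1-2x|-\mu\epsilon\big[S(u_1)-S(u_0)\big]
$$
over $(\rho_x,u_x)_{x\in\Lambda}$ with $3/4\le\rho_x\le2$ and $|u_{x+h}-u_x|\le1$. Under these constraints,
$$
\|\theta_{x+h}-\theta_x\|^2\ge(\rho_{x+h}-\rho_x)^2+\tfrac12(u_{x+h}-u_x)^2.
$$
The piecewise linear interpolants of minimizers are therefore bounded in $H^1$, up to shifts of $u$ by multiples of $2\pi$. On any $H^1$-bounded sequence, $\mathcal J_n$ differs from $\mathcal J$ of the interpolant by $o(1)$. Sampling a minimizer of $\mathcal J$ gives $\limsup_n\min\mathcal J_n\le\min\mathcal J$. By compactness and lower semicontinuity, every sequence of discrete minimizers has a subsequence converging uniformly to a minimizer of $\mathcal J$.

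For large $n$, properties (ii) and (iii) show that no constraint is active and that the boundary term is locally constant. The state is thus a local minimizer of $\mathcal E_K$. At least $c_1N/2$ of its angles lie in each of $A_+$ and $A_-$.

On these arcs the gradient is radial, with norm $|W'|=20\sqrt W$. If $u_x\in A_+$ and $u_y\in A_-$, then (2) and (3) imply
$$
\beta_x+\beta_y+\beta_y^2/400\ge\nu .
$$
This bounds the defect below by a positive constant. Without transfer, gradient descent with step at most $1/200$ preserves these angles and sends $\rho$ to 1. The limiting loss vectors are $(\nu,\nu)$ and $(0,0)$. ∎

## VI. Conclusion

Under a suitable schedule, blind parameter transfer selects among the basins of nonconvex weighted-sum subproblems. Outside a vanishing fraction, the returned models are nearly stationary and nearly mutually non-dominated, and one easy weight can make a whole connected region nearly globally optimal. Constant transfer can instead hold many models in poor positions.

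The results identify a mechanism in MTGD; they do not claim that it is faster than comparing losses explicitly. They require grids much finer than those in the experiments of [1], and weighted sums target only the supported part of a Pareto front. We have not determined the best exponents, or whether symmetric annealing alone can achieve a polynomial rate.
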